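# MINIMAX RATES FOR POISSON LOW-RANK MATRIX RECOVERY FROM SINGLE-PIXEL MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of a non-negative $d_1\times d_2$ matrix of rank $r$ and total intensity $I$ from $N$ Poisson measurements taken through random binary masks. Bohra and Rajwade bounded the squared Frobenius error, divided by $I^2$, by $O(N/I)$, given $I\ge N\gtrsim rd$, where $d=\max(d_1,d_2)$. For the same masks, we give a convex estimator whose normalized squared error is of order at most

$$\sqrt{\frac{\log(1+r^2d^2/I)}{I}}+\frac{\log_+(C_1rd/N)}{N}$$

at any fixed confidence level, once $N$ and $I$ exceed constants. Here $C_1$ is an absolute constant. The estimator needs neither the rank nor the intensity. We prove a lower bound of the same form, capped at one and with $1/2$ in place of $C_1$, for every fixed sequence of single-pixel masks and every estimator. Both bounds extend to nearly low-rank matrices and to additional Gaussian noise of known variance $\sigma^2$. In the latter case the lower bound requires $\sigma\ge1$ or $N\sigma^2\le I$.

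***Index Terms*** — Low-rank matrix recovery, Poisson noise, single-pixel camera, minimax bounds, Dantzig selector

## 1. INTRODUCTION

In Poisson low-rank matrix recovery (LRMR), a non-negative matrix $M\in\mathbb R^{d_1\times d_2}$ with few significant singular values is estimated from photon counts. We allow for read-out noise and use the model

$$y_i=\mathrm{Poisson}([\mathcal A(M)]_i)+\sigma g_i,\qquad i=1,\dots,N. \tag{1}$$

The counts and the standard Gaussian variables $g_i$ are independent, and $\sigma\ge0$ is known. The intensity is $I=\|M\|_{1,1}=\sum_{j,k}|M_{jk}|$. A physical operator $\mathcal A$ has non-negative entries and cannot create light, so taking more measurements leaves fewer photons for each.

Cao and Xie [1] analyzed a penalized likelihood estimator over a finite candidate set. Their bound on $\|\widehat M-M\|_F^2/I^2$ contains a noise term proportional to $N$, and a term of order $\log(d_1d_2/N)/N$ that remains as $I\to\infty$. Bohra and Rajwade [2] introduced the convex program

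$$\min_X\|X\|_*\ \text{ s.t. }\ \big\|\sqrt{y+3/8}-\sqrt{\mathcal A(X)+3/8}\big\|_2\le\varepsilon,\quad X\succeq0,\quad \|X\|_{1,1}=I, \tag{2}$$

where $\succeq$ is entrywise. Suppose that $\sigma=0$, that a restricted isometry property (RIP) holds, that all Poisson means are at least one, and that $\varepsilon$ is a suitable multiple of $\sqrt N$. Their Theorem 3.2 then bounds the normalized squared error by a constant times

$$\frac NI+\frac{\|M-M_r\|_*^2}{rI^2} \tag{3}$$

with probability $1-O(1/N)$. Here $M_r$ is a best rank-$r$ approximation of $M$. They leave lower bounds as an open direction.

Sharper results are known for related models. For low-rank matrices in Gaussian noise, Candès and Plan [3] obtain an error proportional to $rd$ with a matrix version of the Dantzig selector [4]. For sparse vectors in Poisson noise, Jiang, Raskutti and Willett [5] show that the minimax rate is governed by the intensity, provided there are enough measurements. Li and Raskutti [6] treat $\ell_q$-balls, and Jiang et al. [7] analyze a recentred Lasso for Bernoulli masks. The square-root dependence on the noise variance over an $\ell_1$-ball goes back to Donoho and Johnstone [8]. In Poisson LRMR, low rank and an entrywise $\ell_1$ bound act together, and none of these results gives the resulting rate.

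Our estimator is of Dantzig type. It requires the back-projected residual to split, at each of $O(\log d)$ levels, into a part with small entries and a part with small operator norm.

Our contributions are as follows.

1. For the random operator of [2], we replace $N/I$ in (3) by a bound that never increases with $N$ when $\sigma=0$. It covers $N\ll rd$ and $I\ll N$, does not require $I$ to be known, and has exponential confidence over a stated range (Theorem 3.2).
2. For $\sigma\ge1$ or $N\sigma^2\le I$, we prove a lower bound for all fixed single-pixel masks (Theorem 3.3). The two bounds determine the minimax error for low-rank and nearly low-rank matrices, up to constant factors in the error and in one threshold on $N$ (Corollary 3.4).
3. We show that the term $N/I$ is a real limitation of (2) when $\varepsilon\ge\frac74\sqrt N$, already at rank one (Proposition 4.1).

## 2. LINEAR SENSING OPERATOR

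A single-pixel camera divides its exposure equally among $N$ masks $W_i\in[0,1]^{d_1\times d_2}$, so that

$$[\mathcal A(X)]_i=\langle W_i,X\rangle/N .$$

We call such an $\mathcal A$ a *mask operator*. It is non-negative and flux-preserving, and $0\le[\mathcal A(M)]_i\le I/N$.

The upper bounds use the operator of [1, 2], which we call the *Bernoulli operator*. Its masks are $W_i=(Z_i+\mathbf 1)/2$, where the entries of $Z_1,\dots,Z_N$ are independent uniform signs. With $\bar Z=N^{-1}\sum_iZ_i$, define the back-projected residual

$$S(X)=\sum_{i=1}^N\big(y_i-[\mathcal A(X)]_i\big)(Z_i-\bar Z).$$

Centring removes the constant part of the masks, a device also used in [7].

Throughout, $d=\max(d_1,d_2)\ge2$, $d_0=\min(d_1,d_2)$, and $\log_+x=\max(\log x,0)$. The largest absolute entry of $X$ is $\|X\|_\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. Put

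$$v=\sqrt{I+N\sigma^2},\qquad J=I^2/v^2 .$$

We regard $J$ as the effective photon count. It equals $I$ when $\sigma=0$.

## 3. THEORETICAL RESULTS

We first describe a convex set that contains the noise. Let $\mathcal K$ consist of the matrices $U$ that admit, for every integer $0\le\ell\le\log(1+d)$, a decomposition

$$U=V_\ell+T_\ell,\qquad \|V_\ell\|_\infty\le\sqrt{8\ell},\qquad \|T_\ell\|_{\rm op}\le\sqrt d\,e^{-\ell/2}.$$

For $t\ge1$, let $\mathcal K_t=\mathcal K+\{U:\|U\|_F\le\sqrt t\}$.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal A$ be the Bernoulli operator, and fix $I$, $\sigma$ and $1\le t\le\min(N,\sqrt I)$. With probability at least $1-e^{-t}$ over the masks, every $M\succeq0$ of intensity $I$ satisfies*

$$\mathbb P\big(S(M)\in C_0v\,\mathcal K_t\ \big|\ Z_1,\dots,Z_N\big)\ge1-e^{-t}.$$

This determines the tuning. Set $\widehat I=8\max(\sum_iy_i,0)$ and $\widehat\varepsilon=C_0(\widehat I+N\sigma^2)^{1/2}$. Let $\widehat M$ be any solution of the semidefinite program

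$$\min_X\|X\|_*\quad\text{s.t.}\quad S(X)\in\widehat\varepsilon\,\mathcal K_t,\quad X\succeq0,\quad\|X\|_{1,1}\le\widehat I. \tag{4}$$

If (4) is infeasible, set $\widehat M=0$. To state the error bound, define

$$\psi(r)=\sqrt{\frac{\log(1+r^2d^2/J)}{J}},\qquad \phi_\alpha(r)=\frac{\log_+(\alpha rd/N)}{N}.$$

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal A$ be the Bernoulli operator, and fix $I$, $\sigma$ and $1\le t\le\min(N,\sqrt I)$. With probability at least $1-e^{-t}-2e^{-cN}$, the masks are such that, for every $M\succeq0$ of intensity $I$,*

$$\frac{\|\widehat M-M\|_F^2}{I^2}\le C\min_{1\le r\le d_0}\left\{\psi(r)+\phi_{C_1}(r)+\frac tJ+\frac{\|M-M_r\|_*^2}{rI^2}\right\} \tag{5}$$

*with probability at least $1-3e^{-t}$ over the noise.*

**Remarks:**

1. Let $\sigma=0$ and $N\ge C_1rd$. Then $\phi_{C_1}(r)=0$ and $\psi(r)\le rd/I$. At fixed confidence, the noise term in (3) is therefore reduced by a factor of order at least $N/(rd)$.
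2. The gain is larger when $I\ll r^2d^2$. For example, at $I=N\approx C_1rd$ the noise term in (3) is of constant order, whereas $\psi(r)\asymp\sqrt{\log(rd)/(rd)}$.
3. The constraint at level $\ell=0$ is that of the matrix Dantzig selector. The other levels give the correct logarithm. Consider square matrices with $r=1$, $\sigma=0$ and $I=d^2/\log d$. The low-rank rate $d/I$ and the $\ell_1$-ball rate $\sqrt{(\log d)/I}$ then both exceed $\psi(1)$ by a factor of order $\sqrt{\log d/\log\log d}$.
4. Further constraints may be added to (4), including those of (2). The proof is unchanged on the event that $M$ satisfies them.
5. As in [1, 2], the error is normalized by $I$. For a flat image, $\|M\|_F/I$ is already small, so the low-flux bound is informative mainly for concentrated images. Unlike [2], we work with the random masks directly and make no claim for an arbitrary operator with the RIP.

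For the converse, let $\Psi_\alpha(r)=\min\{1,\psi(r)+\phi_\alpha(r)\}$.

**Theorem 3.3.** *Let $N\ge1$ and $I>0$, and assume $\sigma\ge1$ or $N\sigma^2\le I$. Let $1\le k\le d_0$ and $\delta>0$ satisfy $\delta^2\le c\,\Psi_{1/2}(k)$. For every fixed mask operator and every estimator $\widetilde M$, there is a matrix $M\succeq0$ of intensity $I$ and rank at most $k$ such that*

$$\|M-M_1\|_*\le4\sqrt k\,\delta I\qquad\text{and}\qquad\mathbb P\big(\|\widetilde M-M\|_F\ge\delta I\big)\ge1/7 .$$

The noise condition always holds if $\sigma=0$ or $I\ge N$.

For $\rho\ge0$, consider the class of matrices $M\succeq0$ of intensity $I$ with $\|M-M_r\|_*\le\rho I$. Let $R(r,\rho)$ be the infimum of those $\delta^2$ for which some mask operator and some estimator satisfy $\mathbb P(\|\widetilde M-M\|_F\ge\delta I)\le1/10$ throughout this class.

**Corollary 3.4.** *Let $N\ge1$, $I>0$ and $1\le r\le d_0$, and assume $\sigma\ge1$ or $N\sigma^2\le I$. Put*

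$$\Phi_\alpha=\Psi_\alpha(r)+\max_{r\le k\le d_0}\min\{\Psi_\alpha(k),\rho^2/k\}.$$

*Then $c\,\Phi_{1/2}\le R(r,\rho)\le C\,\Phi_{C_1}$.*

The two sides differ only in constant factors and in the constant inside $\log_+$. For rank exactly bounded by $r$, that is $\rho=0$, they have the same order unless both $rd/4<N<C_1rd$ and $J>r^2d^2$. The proofs are in the supplemental material.

## 4. COMPARISON WITH THE ANSCOMBE ESTIMATOR

A better analysis of (2) cannot give (5). The next result covers the radius $\varepsilon=(2.55/\kappa+1/\sqrt2)\sqrt N$ prescribed in [2] whenever $\kappa\le2$. It does not cover the smaller empirical radii that are also tried there.

**Proposition 4.1.** *Let $\sigma=0$, $d_2\ge16$ and $\varepsilon\ge\frac74\sqrt N$. There is a rank-one $M\succeq0$ of intensity $I$ such that, for every mask operator, with probability at least $5/9$ every solution $M^\star$ of (2) satisfies*

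$$\|M^\star-M\|_F\ge\frac I{16}\min\{1,\sqrt{N/I}\}.$$

*Proof.* Let $u\in\mathbb R^{d_2}$ be the uniform probability vector and $p=(e_1+u)/2$. Put $M=Ie_1p^T$, $M'=Ie_1u^T$ and $\gamma=\mathcal A(M)$.

The squared residual of (2) at $M$ is at most $\sum_{i:\gamma_i>0}(y_i-\gamma_i)^2/\gamma_i$, whose mean is at most $N$. By Markov's inequality, the residual is at most $\frac32\sqrt N$ with probability at least $5/9$.

Let $s=\frac14\min\{1,\sqrt{N/I}\}$ and $X=(1-s)M+sM'$. Since $0\preceq M'\preceq2M$, we have $|[\mathcal A(X)]_i-\gamma_i|\le s\gamma_i$. Passing from $M$ to $X$ thus changes the residual by at most $s(\sum_i\gamma_i)^{1/2}\le\sqrt N/4$, so $X$ is feasible. Finally, $X$ has rank one, $\|p\|_2\ge1/2$ and $\|u\|_2\le1/4$. Hence

$$\|M^\star\|_F\le\|M^\star\|_*\le\|X\|_*\le\|M\|_F-sI/4,$$

and the triangle inequality finishes the proof. ∎

## 5. CONCLUSION

Under the stated noise condition, we have determined the minimax error of Poisson LRMR over fixed single-pixel masks, up to constants in the error and in the measurement threshold. Bernoulli masks and a convex program attain it. We have not optimized the constants or tested the program numerically. The precise transition at $N\asymp rd$ and the lower bound for $I/N<\sigma^2<1$ are not settled here. Our lower bound does not address adaptive masks or cameras with several simultaneous detectors.

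## SUPPLEMENTAL MATERIAL

### A. Tools

Besides textbook inequalities, we use three published results.

**(F1)** (Latała [9], specialized to identically distributed entries.) A $d_1\times d_2$ matrix $X$ with i.i.d. centred entries satisfies $\mathbb E\|X\|_{\rm op}\le C\sqrt d\,(\mathbb EX_{11}^4)^{1/4}$.

**(F2)** (Reynaud-Bouret [10].) Let $\Pi$ be a Poisson process with finite mean measure $\nu$. Let $Y=\sup_f|\int f\,d(\Pi-\nu)|$, the supremum being over a countable family with $|f|\le1$ and $\int f^2d\nu\le s^2$. Then $\mathbb P(Y\ge2\mathbb EY+C(s\sqrt u+u))\le e^{-u}$ for all $u>0$.

**(F3)** (Garnaev and Gluskin; see [11].) If $1\le q<n$, every subspace of $\mathbb R^n$ of codimension at most $q$ contains a vector $h\ne0$ with $\|h\|_2^2\ge c\|h\|_1^2\min\{1,\log(en/q)/q\}$.

Let $G$ be a $d_1\times d_2$ matrix of independent standard Gaussians. Such a matrix can be written as a sign matrix multiplied entrywise by independent magnitudes of mean $\sqrt{2/\pi}$. Jensen's inequality therefore gives, for convex $F$ and fixed $a\in\mathbb R^N$,

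$$\mathbb EF\Big(\sum_ia_iZ_i\Big)\le\mathbb EF\big(\sqrt{\pi/2}\,\|a\|_2\,G\big). \tag{6}$$

Write $\|\cdot\|_{\mathcal K}$ and $\|\cdot\|_{\mathcal K_t}$ for the norms with unit balls $\mathcal K$ and $\mathcal K_t$. For $H\ne0$, define

$$\omega(H)=\|H\|_{1,1}\sqrt{\log\big(1+d\|H\|_*^2/\|H\|_{1,1}^2\big)} .$$

The next lemma is the main geometric step. Bounding Gaussian averages over an intersection of balls by splitting is a classical idea; see [12] for $\ell_p$-balls.

**Lemma A.1.** *We have $\mathbb E\|G\|_{\mathcal K}\le C$. Moreover, $\langle U,H\rangle\le5\omega(H)$ for all $U\in\mathcal K$ and $H\ne0$.*

*Proof.* Let $T_\ell$ be the entrywise soft thresholding of $G$ at $\lambda=\sqrt{8\ell}$, so that $\|G-T_\ell\|_\infty\le\sqrt{8\ell}$. With $\varphi$ the standard normal density, an entry of $T_\ell$ is centred and has fourth moment

$$2\int_0^\infty u^4\varphi(u+\lambda)\,du\le3e^{-\lambda^2/2}=3e^{-4\ell}.$$

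By (F1), $\mathbb E\|T_\ell\|_{\rm op}\le C\sqrt d\,e^{-\ell}$. The first claim now follows from

$$\|G\|_{\mathcal K}\le1+\sum_{\ell\ge0}e^{\ell/2}\|T_\ell\|_{\rm op}/\sqrt d .$$

For the second claim, put $z=d\|H\|_*^2/\|H\|_{1,1}^2$. Since $\|H\|_*\le\|H\|_{1,1}$, we have $z\le d$. Use the decomposition of $U$ at level $\ell=\lfloor\log(1+z)\rfloor$. Then $ze^{-\ell}\le ez/(1+z)\le e\log(1+z)$, and so

$$\langle U,H\rangle\le\|H\|_{1,1}\big(\sqrt{8\ell}+\sqrt{ze^{-\ell}}\big)\le(\sqrt8+\sqrt e)\,\omega(H)\le5\omega(H).\qquad∎$$

Define $Q(H)=N^{-1}\sum_i\langle Z_i-\bar Z,H\rangle^2$. The following replacement for the RIP uses Mendelson's small-ball method [13].

**Lemma A.2.** *There is an absolute constant $c_2$ such that, for $N\ge2$, the following holds with probability at least $1-e^{-cN}$. Every $H\ne0$ with $\omega(H)\le c_2\sqrt N\|H\|_F$ satisfies $Q(H)\ge c\|H\|_F^2$.*

*Proof.* By homogeneity it suffices to treat $\mathcal H=\{H:\|H\|_F=1,\ \omega(H)\le c_2\sqrt N\}$, which we may assume non-empty. Let $q=\lfloor N/2\rfloor\ge N/3$ and $D_i=(Z_{2i-1}-Z_{2i})/2$. Grouping the terms of $Q$ in pairs gives

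$$Q(H)\ge\frac2N\sum_{i\le q}\langle D_i,H\rangle^2 .$$

For $H\in\mathcal H$, the variable $\langle D_i,H\rangle$ has second moment $1/2$ and fourth moment at most $3/4$. By the Paley–Zygmund inequality, its modulus is at least $1/2$ with probability at least $1/12$. Thus $f(u)=\min(|u|,1)$ satisfies $\mathbb Ef(\langle D_i,H\rangle)\ge1/24$. Put

$$Y=\sup_{H\in\mathcal H}\frac1q\sum_{i\le q}\big[\mathbb Ef(\langle D_i,H\rangle)-f(\langle D_i,H\rangle)\big].$$

Symmetrization, contraction and the symmetry of the $D_i$ give the first inequality below. Lemma A.1 and (6) give the other two:

$$\mathbb EY\le\frac2q\,\mathbb E\sup_{H\in\mathcal H}\Big\langle\sum_{i\le q}D_i,H\Big\rangle\le\frac{10c_2\sqrt N}{q}\,\mathbb E\Big\|\sum_{i\le q}D_i\Big\|_{\mathcal K}\le Cc_2 .$$

Choose $c_2$ so that $\mathbb EY\le1/96$. By the bounded differences inequality, $Y\le1/48$ with probability at least $1-e^{-2q/96^2}$. On that event, $q^{-1}\sum_{i\le q}|\langle D_i,H\rangle|\ge1/48$ for all $H\in\mathcal H$. The Cauchy–Schwarz inequality completes the proof. ∎

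### B. Proof of Theorem 3.1

Let $\gamma=\mathcal A(M)$, $\xi=y-\gamma$ and $\mu=I/N$, and write $Z=(Z_1,\dots,Z_N)$. Given $Z$, add to each $\xi_i$ an independent centred Poisson variable with parameter $\mu-\gamma_i\ge0$. Call the result $\eta_i$.

Given $Z$, the $\eta_i$ are independent copies of $\mathrm{Poisson}(\mu)-\mu+\sigma g_1$. In particular, $\eta$ is independent of $Z$, and its law depends on $M$ only through $I$. Since $\sum_i\eta_i(Z_i-\bar Z)=\sum_i(\eta_i-\bar\eta)Z_i$, Jensen's inequality gives

$$\mathbb E\big[\|S(M)\|_{\mathcal K_t}^t\,\big|\,Z\big]\le Y(Z):=\mathbb E\Big[\Big\|\sum_i(\eta_i-\bar\eta)Z_i\Big\|_{\mathcal K_t}^t\,\Big|\,Z\Big].$$

The function $Y$ is the same for all $M$ of intensity $I$. By (6), applied conditionally on $\eta$,

$$\mathbb EY\le(\pi/2)^{t/2}\ \mathbb E\|\eta\|_2^t\ \mathbb E\|G\|_{\mathcal K_t}^t .$$

The norm $\|\cdot\|_{\mathcal K_t}$ is at most $\|\cdot\|_{\mathcal K}$, and it is $t^{-1/2}$-Lipschitz for the Frobenius norm. Lemma A.1 and Gaussian concentration give $(\mathbb E\|G\|_{\mathcal K_t}^t)^{1/t}\le C$.

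The Euclidean norm of the Poisson part of $\eta$ has mean at most $\sqrt I$. Apply (F2) on $\{1,\dots,N\}$ to a countable dense subset of the Euclidean unit ball, with $s^2=\mu$. Integrating the tail, and using Gaussian concentration for the remaining part of $\eta$, we obtain

$$(\mathbb E\|\eta\|_2^t)^{1/t}\le C\big(\sqrt I+\sqrt{\mu t}+t+\sigma\sqrt N+\sigma\sqrt t\big)\le Cv .$$

The last step uses $t\le\min(N,\sqrt I)$.

Hence $\mathbb EY\le(C'v)^t$ for an absolute constant $C'$. By Markov's inequality, $Y(Z)\le(eC'v)^t$ with probability at least $1-e^{-t}$. On this event, Markov's inequality conditional on $Z$ proves the theorem with $C_0=e^2C'$. ∎

### C. Proof of Theorem 3.2

Put $H=\widehat M-M$ and $x=\|H\|_F/I$. We may assume $H\ne0$.

**Step 1: the intensity and two trivial cases.** For any masks, $\sum_i\gamma_i\le I$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

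$$\Big|\sum_i(y_i-\gamma_i)\Big|\le v\sqrt{2t}+t/3\le2I\sqrt{t/J}. \tag{7}$$

Work on this event. Then $x\le1+\widehat I/I\le9+16\sqrt{t/J}$, which proves (5) if $t/J\ge1/256$. Assume from now on that $t/J<1/256$, so that $x\le10$.

Suppose $N<64\log(1+d)$, and take $C_1\ge64e$. Since $\log(1+d)\le\sqrt d$, we have $C_1rd/N\ge e\sqrt d\ge\sqrt{1+d}$. Hence $\phi_{C_1}(r)\ge1/128$, and (5) again holds.

Assume therefore that $N\ge64\log(1+d)$. Hoeffding's inequality gives $\|\bar Z\|_\infty\le1/2$, except with probability $2d^2e^{-N/8}\le e^{-N/16}$. Take masks in this event and in the events of Theorem 3.1 and Lemma A.2. Then

$$\sum_i\gamma_i=\tfrac12\big(I+\langle\bar Z,M\rangle\big)\in[I/4,\,3I/4].$$

By (7), $I\le\widehat I\le7I$. It follows that $C_0v\le\widehat\varepsilon\le\sqrt7C_0v$ and $\|H\|_{1,1}\le8I$. By Theorem 3.1, $M$ is feasible for (4), except on a further noise event of probability at most $e^{-t}$. The rest of the proof is deterministic.

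**Step 2: the size of $\omega(H)$.** Fix $r$, and write $s_j$ for singular values in decreasing order. Optimality and Mirsky's inequality give

$$\|M\|_*\ge\|M+H\|_*\ge\sum_{j\le r}\big(s_j(M)-s_j(H)\big)+\sum_{j>r}\big(s_j(H)-s_j(M)\big).$$

Thus $\|H\|_*\le2\sqrt r\|H\|_F+2\|M-M_r\|_*$.

If $\sqrt r\|H\|_F\le\|M-M_r\|_*$, the bound for this $r$ holds. Otherwise $\|H\|_*\le4\sqrt r\,xI$. The function $a\mapsto a^2\log(1+b/a^2)$ is increasing for $b>0$. With $u=rdx^2$, we therefore have

$$\omega(H)\le8I\sqrt{\log(1+u)}. \tag{8}$$

**Step 3: the case $\omega(H)>c_2\sqrt N\|H\|_F$.** By (8), $u<A\log(1+u)$, where $A=64rd/(c_2^2N)$. This forces $A>1$.

The function $u/\log(1+u)$ is increasing. At $u=2A\log(1+A)$ it is at least $A$, because $1+2A\log(1+A)\le(1+A)^2$. Hence $u\le2A\log(2A)$. Taking $C_1\ge128/c_2^2$ gives $x^2\le C\phi_{C_1}(r)$.

**Step 4: the case $\omega(H)\le c_2\sqrt N\|H\|_F$.** Since $\sum_i(Z_i-\bar Z)=0$,

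$$\langle S(M)-S(\widehat M),H\rangle=\sum_i[\mathcal A(H)]_i\langle Z_i-\bar Z,H\rangle=\tfrac12Q(H).$$

Both $M$ and $\widehat M$ are feasible, so $S(M)-S(\widehat M)\in2\widehat\varepsilon\,\mathcal K_t$. Lemmas A.1 and A.2 give

$$c\|H\|_F^2\le Q(H)\le4\widehat\varepsilon\big(5\omega(H)+\sqrt t\|H\|_F\big).$$

Using (8) and $v/I=J^{-1/2}$, we get

$$x^2\le CJ^{-1/2}\big(\sqrt{\log(1+u)}+\sqrt t\,x\big).$$

So either $x^2\le Ct/J$, or $u^2\le B\log(1+u)$ with $B=Cr^2d^2/J$. In the latter case $\log(1+u)\le u$ gives $u\le B$, and therefore $u^2\le B\log(1+B)$. Dividing by $r^2d^2$ gives $x^2\le C\psi(r)$.

None of the events depends on $r$, so (5) follows. ∎

### D. Proof of Theorem 3.3

Let $f_\gamma$ denote the law of $\mathrm{Poisson}(\gamma)+\sigma g_1$, and also its density when $\sigma>0$.

**Lemma D.1.** *For $\gamma>0$ and $\Delta\ge0$, we have $\mathrm{KL}(f_{\gamma+\Delta}\|f_\gamma)\le\Delta^2/\gamma$. If $\sigma\ge1$, this divergence is also at most $e\Delta^2/(2\sigma^2)$.*

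*Proof.* By data processing, the divergence is at most the Poisson divergence

$$(\gamma+\Delta)\log(1+\Delta/\gamma)-\Delta\le\Delta^2/\gamma .$$

It is also at most $\mathrm{KL}(f_\Delta\|f_0)$, since adding an independent $\mathrm{Poisson}(\gamma)$ variable is a channel. Differentiating the Poisson mixture gives

$$\big(\log(f_\Delta/f_0)\big)'(y)=\frac{\Delta}{\sigma^2}\,\frac{f_\Delta(y-1)}{f_\Delta(y)} .$$

The Gaussian logarithmic Sobolev inequality, followed by the joint convexity of $(a,b)\mapsto a^2/b$, now yields

$$\mathrm{KL}(f_\Delta\|f_0)\le\frac{\Delta^2}{2\sigma^2}\int\frac{f_\Delta(y-1)^2}{f_\Delta(y)}\,dy\le\frac{\Delta^2}{2\sigma^2}\int\frac{f_0(y-1)^2}{f_0(y)}\,dy=\frac{\Delta^2e^{1/\sigma^2}}{2\sigma^2}.\qquad∎$$

Transposing if necessary, assume $d_2=d$. All matrices below are supported on the $n=kd\ge2$ pixels of the first $k$ rows, so they have rank at most $k$. Let $P_0$ be the uniform probability matrix on these pixels. It has rank one.

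It suffices to treat separately the cases $\delta^2\le c\min\{1,\psi(k)\}$ and $\delta^2\le c\min\{1,\phi_{1/2}(k)\}$.

**Part 1: the photon term.** Write $\psi=\psi(k)$. We first find an integer $1\le b\le n/2$ such that $m=\lfloor n/b\rfloor\ge2$ satisfies

$$\min\Big\{\frac1b,\ \frac{b\log m}J\Big\}\ge c\min\{1,\psi\}. \tag{9}$$

- If $\psi>1$, take $b=1$. Then $J<\log(1+n^2/J)$. Thus either $J\le1$ or $J\le\log(1+n^2)\le3\log n$, and (9) holds.
- If $\psi<2/n$, take $b=\lfloor n/2\rfloor\ge n/3$. Then $1/b\ge\psi$, and $b\log m/J\ge cn/J\ge c\psi$.
- Otherwise take $b=\lfloor1/\psi\rfloor\ge1/(2\psi)$, and put $z=n^2/J$. Since $z\log(1+z)=n^2\psi^2\ge4$, we have $\log(1+z)\ge1$. Hence $n/b\ge n\psi\ge\sqrt z$, and
$$\log m\ge\tfrac12\log(1+n/b)\ge\tfrac14\log(1+z).$$
This gives $b\log m/J\ge\psi/8$, while $1/b\ge\psi$.

Put $a=4\delta/\sqrt b$. By (9), if the constant in the theorem is small enough, then

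$$ab\le\tfrac12,\qquad 8a^2J\le\tfrac16\log m. \tag{10}$$

Choose $b$ disjoint blocks of $m$ pixels. Independently in each block $l$, choose a uniformly random pixel $\theta_l$. With $E_j$ the indicator matrix of pixel $j$, set

$$M^\theta=I\Big((1-ab)P_0+a\sum_{l=1}^bE_{\theta_l}\Big).$$

This matrix is non-negative and has intensity $I$. Its nuclear distance from a multiple of $P_0$ is at most $\sqrt k\,a\sqrt b\,I=4\sqrt k\,\delta I$.

We next bound the mutual information $\mathcal I(\theta_l;y\mid\theta_{-l})$. It is at most the average divergence from any reference law that does not depend on $\theta_l$. As reference, use the law obtained by deleting the spike in block $l$.

Write $W_{ij}$ for the value of mask $i$ at pixel $j$, and let sums over $j$ run over the $n$ pixels. The reference means satisfy $\gamma_i\ge\frac I{2nN}\sum_jW_{ij}$. A spike at pixel $j$ adds $\Delta_{ij}=aIW_{ij}/N$ to the $i$th mean. Masks that vanish on all $n$ pixels contribute nothing and are omitted. Since $W_{ij}^2\le W_{ij}$ and $bm\ge n/2$, Lemma D.1 gives

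$$\frac1b\sum_l\mathcal I(\theta_l;y\mid\theta_{-l})\le\frac1{bm}\sum_{i}\frac{2na^2I}{N}\,\frac{\sum_jW_{ij}^2}{\sum_jW_{ij}}\le4a^2I .$$

If $\sigma\ge1$, the second bound of the lemma shows that the same average is at most $ea^2I^2/(2N\sigma^2)$. Under either noise condition, it is therefore at most $8a^2J$.

Let $\widetilde\theta_l$ be the location of a largest entry of $\widetilde M$ in block $l$. Let $\bar p$ be the average over $l$ of $\mathbb P(\widetilde\theta_l=\theta_l)$, and write $\mathrm{kl}$ for the divergence between Bernoulli laws. Independence gives $\mathcal I(\theta_l;y)\le\mathcal I(\theta_l;y\mid\theta_{-l})$. Fano's inequality, convexity and (10) then give

$$\mathrm{kl}(\bar p,1/m)\le\tfrac16\log m .$$

On the other hand, $\mathrm{kl}(3/4,1/m)>\frac16\log m$. For $m=2$ this reads $0.130\ldots>0.115\ldots$. For $m\ge3$ it follows from $\mathrm{kl}(3/4,1/m)\ge\frac34\log m-0.57$. Hence $\bar p\le3/4$.

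The fraction of wrongly decoded blocks thus has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. In a wrongly decoded block, the estimated entries at $\theta_l$ and $\widetilde\theta_l$ have errors differing by at least $aI$, so the block contributes at least $a^2I^2/2$ to the squared error. Consequently

$$\|\widetilde M-M^\theta\|_F^2\ge a^2bI^2/16=\delta^2I^2$$

with probability at least $1/7$, averaged over $\theta$. Some fixed $\theta$ attains this probability.

**Part 2: the measurement term.** Here $\phi_{1/2}(k)>0$, so $n>2N\ge N+1$. Apply (F3) to the matrices $h$ on the $n$ pixels with $\mathcal A(h)=0$ and $\langle\mathbf 1,h\rangle=0$. We obtain such an $h$ with

$$\|h\|_{1,1}=2,\qquad\|h\|_F^2\ge c\min\{1,\phi_{1/2}(k)\}.$$

Its positive and negative parts $h_+$ and $h_-$ each have total mass one. If the constant in the theorem is small enough, then $s=2\delta/\|h\|_F\le1$. Set

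$$M^\pm=I\big((1-s)P_0+sh_\pm\big).$$

Both matrices are non-negative and have intensity $I$. Each lies within nuclear distance $sI\sqrt k\|h\|_F=2\sqrt k\,\delta I$ of a multiple of $P_0$. They give the same law for $y$ and are at Frobenius distance $2\delta I$. For one of them, the error is therefore at least $\delta I$ with probability at least $1/2$. ∎

### E. Proof of Corollary 3.4

For the lower bound, first apply Theorem 3.3 with $k=r$. This gives $R(r,\rho)\ge c\Psi_{1/2}(r)$. If $\rho>0$, apply it also for each $k\ge r$ with $\delta^2=\min\{c\Psi_{1/2}(k),\rho^2/(16k)\}$. The resulting matrix belongs to the class, because $\|M-M_r\|_*\le\|M-M_1\|_*\le\rho I$. Together these bounds give $R(r,\rho)\ge c\Phi_{1/2}$.

For the upper bound, write $\Psi=\Psi_{C_1}$. We claim that

$$R(r,\rho)\le C\big(\Psi(k)+\rho^2/k\big)\quad(r\le k\le d_0),\qquad R(r,\rho)\le C\Psi(d_0). \tag{11}$$

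The zero estimator gives $R(r,\rho)\le1$. This proves (11) whenever $\Psi(k)$ is bounded below by an absolute constant. That covers $J<16$. After enlarging $C_1$, it also covers all $N$ below any given absolute constant.

In the remaining cases $I\ge J\ge16$, and Theorem 3.2 applies with $t=4$. Its mask event has positive probability, and $3e^{-4}<1/10$. Moreover $1/J\le C\psi(k)$. Since $M_{d_0}=M$, both parts of (11) follow.

Let $k$ be the least index in $[r,d_0]$ with $\Psi(k)\ge\rho^2/k$. If there is none, then $\Psi(d_0)=\min\{\Psi(d_0),\rho^2/d_0\}\le\Phi_{C_1}$. If $k=r$, then $\Psi(r)+\rho^2/r\le2\Phi_{C_1}$. Otherwise,

$$\Psi(k-1)+\frac{\rho^2}{k-1}\le\frac{2\rho^2}{k-1}\le\frac{4\rho^2}{k}\le4\Phi_{C_1}.$$

In each case, (11) gives $R(r,\rho)\le C\Phi_{C_1}$. ∎
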